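# Approximation Thresholds for Multi-Robot Chance-Constrained Generalized Assignment with General and Gaussian Resource Consumption

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the chance-constrained generalized assignment problem (CC-GAP), tasks with independent random resource consumption are divided among robots so as to maximize payoff, and each robot must stay within its capacity with probability at least $p$. We show that the uncertainty has a computational price and, assuming P ≠ NP, determine it in several regimes. For general nonnegative distributions, with an arbitrarily small relaxation of the constraints, the optimal approximation ratio is exactly $e/(e-1)$. The deterministic problem is known to admit a better ratio. Our lower bound holds even for arbitrarily small tasks, where linear programming essentially solves the deterministic problem. For such small tasks, the factor by which capacities must grow before an efficient algorithm can reach the optimal payoff is exactly $2$. Both lower bounds use a constant $p$ close to $1$. For small Gaussian tasks and any fixed safety factor, the capacity threshold lies between $3\sqrt2-3>1.242$ and $5/4$ with one resource per robot. It is exactly $5/4$ with any fixed number of resources above one. At nominal capacity, small Gaussian tasks admit a ratio approaching $4/3$ but no approximation scheme.**

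## I. Introduction

A robot that delivers parts or inspects sites does not know in advance how much energy or time each task will take. Yang and Chakraborty [1] modeled the resulting allocation problem as CC-GAP: *divide the tasks among the robots to collect the largest payoff, while every robot exceeds its capacity with probability at most $1-p$.* For Gaussian consumption, they showed that an $\alpha$-approximation for deterministic knapsack gives ratio $\alpha$ for one robot and $1+\alpha$ for the team. The same sequential method gives the same ratio without uncertainty [2].

This raises the question of whether chance constraints are free, that is, whether the best guarantees for the deterministic generalized assignment problem (GAP) carry over as well. Two such guarantees stand out. GAP has a randomized approximation ratio strictly below $e/(e-1)$ [3]. Also, if each task uses at most a fraction $s$ of any capacity, one can reach the optimal payoff with capacities enlarged by a factor $1+s$, or a fraction $1-s$ of it with no enlargement [4]. We show that the first guarantee fails for general distributions, and that the second fails already for Gaussian ones.

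*Contributions:* The table gives the best polynomial-time guarantees in the limit $s\to0$, assuming P ≠ NP.

| Consumption | Payoff ratio | Capacity factor needed for optimal payoff |
|---|---|---|
| Deterministic [4] | $1$ | $1$ |
| Gaussian, one resource | in $(1,4/3]$ (Thms. 3, 7) | in $[3\sqrt2-3,\,5/4]$ (Thms. 3, 6) |
| Gaussian, fixed $d\ge2$ resources | in $(1,4/3]$ (Thms. 3, 7) | exactly $5/4$ (Thms. 3, 6) |
| General nonnegative | exactly $e/(e-1)$ (Thms. 1, 4) | exactly $2$ (Thms. 2, 5) |

In the last row, the payoff ratio allows a capacity excess that vanishes with $s$, and the hard instances have a constant reliability $p$ that depends on $s$ and on the accuracy. The threshold $e/(e-1)$ also holds for tasks of arbitrary size, if capacity and reliability may both be relaxed by an arbitrarily small constant.

In the Gaussian model of [1] with small tasks, slightly more than 25% extra battery lets an efficient planner match the optimum, and 24% does not.

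The lower bounds are the main contribution. The algorithms combine known techniques with Lemma 2, which extends the risk-averse knapsack description of [1] to general distributions.

## II. Related Work

Deterministic GAP can be solved to optimal payoff when each capacity is increased by the size of one task [4], [5]. Its known lower bounds are $3/2$ for capacity [5] and $11/10$ for payoff [6]. CC-GAP inherits these bounds, but they need large tasks.

Fleischer et al. [7] obtained ratio $e/(e-1)+\varepsilon$ for every separable assignment problem whose single-bin problem has an approximation scheme; see also [8], [9]. They proved this optimal for that general class. The lower bound does not apply to GAP itself, as Feige and Vondrák [3] showed. Theorem 4 shows that one chance constraint per robot restores it.

For a single robot, Goyal and Ravi [10] gave an approximation scheme for Gaussian sizes, and Shabtai et al. [11] gave a relaxed fully polynomial one. For general distributions there are schemes that relax both capacity and reliability [12], [13]. De [14] avoids the capacity relaxation for several classes of distributions. The effective sizes that we use are those of Kleinberg et al. [15]. The linearization in Lemma 1 appears in the bin packing work of Cohen et al. [16].

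The closest capacity lower bound that we know is the factor $2$ of Bougeret et al. [17] for robust scheduling with budgeted uncertainty. There, deviations are adversarial and a single job can fill a machine. Our main reductions start from Chan's theorem on pairwise independent subgroups [18]. The contrast between selecting one value and excluding one value, which drives Theorems 5 and 6, is familiar from rainbow hypergraph coloring [19].

## III. Problem Formulation

We first define the two consumption models. We then relate the constraint of a single robot to deterministic knapsack constraints.

### A. Chance-constrained generalized assignment problem

There are $n_r$ robots and $n_t$ tasks. If robot $i$ performs task $j$, it earns $a_{ij}\ge0$ and consumes a random amount $w_{ij}$. The consumptions of each robot are independent. We scale every capacity to $1$ and write $\delta=1-p\in(0,1/2]$. An *assignment* consists of disjoint task sets $J_1,\dots,J_{n_r}$. The problem is

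$$
\max\ \sum_i\sum_{j\in J_i}a_{ij}\qquad\text{s.t.}\qquad \mathbb P\Big(\sum_{j\in J_i}w_{ij}>1\Big)\le\delta\quad\forall i. \tag{1}
$$

Its optimal value is denoted OPT. This always refers to the unrelaxed constraints.

*General model:* Each $w_{ij}$ is nonnegative and is given as a finite list of rational values and probabilities. A set, or an assignment, is *$(\beta,\delta')$-feasible* if it satisfies the constraints in (1) with capacity $\beta$ and overflow probability $\delta'$. An instance is *$s$-small* if $w_{ij}\le s$ always.

*Gaussian model:* Each $w_{ij}$ has mean $\mu_{ij}\ge0$ and variance $\sigma_{ij}^2$. Put $v_{ij}=C^2\sigma_{ij}^2$, where $C$ is the safety factor. As in [1], the constraint of robot $i$ is

$$
\sum_{j\in J_i}\mu_{ij}+\sqrt{\sum_{j\in J_i}v_{ij}}\ \le\ 1. \tag{2}
$$

Here $C=\Phi^{-1}(p)$ for Gaussian variables, and $C=\sqrt{p/(1-p)}$ gives the distribution-free version. We treat $C$ as an arbitrary fixed positive rational.

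An assignment is *$\beta$-feasible* if the left side of (2) is at most $\beta$ for every robot. An instance is *$s$-small* if $\mu_{ij}+\sqrt{v_{ij}}\le s$ for all $i,j$. With $d$ resources, such as energy and time, each robot has $d$ constraints (2), and these definitions apply to each of them.

In both models, removing tasks preserves feasibility.

### B. Chance-constrained knapsack problem

In this subsection we fix one robot and omit its index.

**Lemma 1** (cf. [16])**:** Let $\mu$ and $v$ be the two sums in (2). If (2) holds, then $\mu+v\le1$. In all cases, $\mu+\sqrt v\le\mu+v+1/4$.

*Proof:* If (2) holds, then $v\le1$ and so $v\le\sqrt v$. The second claim is $(\sqrt v-1/2)^2\ge0$. ∎

*Geometric Interpretation:* On the variance-mean plane of [1], the feasible region lies under a parabola joining $(0,1)$ to $(1,0)$. Its convex hull is a triangle. The point of the triangle with the largest load is $(v,\mu)=(1/4,3/4)$, where the load is $5/4$. Theorem 6 shows that it is hard to keep all robots away from this point.

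For the general model, let $L=\ln(1/\delta)$. Given a *reserve* $R>0$, the *effective size* of task $j$ is

$$
b_j(R)=\frac RL\,\ln\mathbb E\,e^{Lw_j/R}.
$$

By Jensen's inequality it is nonincreasing in $R$. It lies in $[0,s]$ for $s$-small instances. Write $b_J(R)=\sum_{j\in J}b_j(R)$.

**Lemma 2:** (a) For every $R>0$, every set $J$ is $(b_J(R)+R,\delta)$-feasible.

(b) If the instance is $s$-small with $s\le1/16$ and $J$ is $(1,\delta)$-feasible, then $b_J(R)+R\le1+5\sqrt s$ for some $R>0$.

*Proof:* Let $S=\sum_{j\in J}w_j$ and $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda S}$. For $\lambda=L/R$ we have $b_J(R)+R=(\Lambda(\lambda)+L)/\lambda$. Part (a) is Markov's inequality for $e^{\lambda S}$.

For (b) we use Cramér's change of measure. Put $\omega=\sqrt s\le1/4$. Under the measure with density $e^{\lambda S-\Lambda(\lambda)}$, the summands remain independent and lie in $[0,s]$. The sum has mean $\Lambda'(\lambda)$ and variance

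$$
\Lambda''(\lambda)\le s\Lambda'(\lambda). \tag{3}
$$

We claim that $\mathbb ES\le1+2\omega$. Otherwise Chebyshev's inequality would give

$$
\mathbb P(S\le1)\le\frac{s\,\mathbb ES}{(\mathbb ES-1)^2}\le\frac{1+2\omega}{4}<\frac12,
$$

which contradicts feasibility.

If $\Lambda'(\lambda)<1+2\omega$ for all $\lambda\ge0$, then $R=\omega$ proves (b). Otherwise $\Lambda'(\lambda_0)=1+2\omega$ for some $\lambda_0\ge0$. Under the measure for $\lambda_0$, Chebyshev's inequality gives $1<S<1+4\omega$ with probability at least $1/2$. Hence

$$
\delta\ \ge\ \mathbb P(1<S<1+4\omega)\ \ge\ \tfrac12\,e^{\Lambda(\lambda_0)-\lambda_0(1+4\omega)}.
$$

Let $\lambda=\lambda_0+1/\omega$. By (3), on $[\lambda_0,\lambda]$ we have $\Lambda'\le(1+2\omega)e^{\omega}\le1+4\omega$. Therefore

$$
\Lambda(\lambda)+L\le\lambda(1+4\omega)+\ln2\le\lambda(1+5\omega).\qquad∎
$$

The error in (b) does not depend on $\delta$. At every reliability, a chance constraint on small tasks is thus close to a one-parameter union of knapsack constraints.

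## IV. Solution Approach

We give algorithms for two goals: high payoff near the nominal capacity, and optimal payoff with enlarged capacity.

**Definition 1:** An assignment is *$\alpha$-approximate* if its payoff is at least $\mathrm{OPT}/\alpha$.

The parameters $s,\varepsilon,\tau$ below are constants. Effective sizes are generally irrational. We replace them by rational upper estimates and raise the capacities of the linear constraints to match, with total error at most $\sqrt s/2$ per robot. The constants $7$ and $11$ below include this error.

### A. Algorithm for nearly nominal capacity

For $s$-small instances with $s\le1/16$, Algorithm 1 solves the problem of one robot.

**Algorithm 1** One robot, weights $g_j\ge0$, accuracy $\varepsilon'$

1. For each positive multiple $R$ of $\sqrt s$ with $R\le1+6\sqrt s$, find a set of at least $1-\varepsilon'$ times the maximum weight subject to $b_J(R)\le1+6\sqrt s-R$.
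2. Return the heaviest set found.

By Lemma 2(a), the output is $(1+7\sqrt s,\delta)$-feasible. Rounding up the reserve in Lemma 2(b) shows that every $(1,\delta)$-feasible set satisfies one of the knapsack constraints. So the output has at least $1-\varepsilon'$ times the weight of any such set.

For arbitrary task sizes we use the following result instead [12], [13]. For fixed $\varepsilon',\tau>0$, one can find in polynomial time a $(1+\tau,\delta+\tau)$-feasible set with at least $1-\varepsilon'$ times the weight of any $(1,\delta)$-feasible set.

Algorithm 2 repeats a sequential sweep like that of [1], with damped payoff updates. It is a discrete form of the continuous greedy method [8]. Let $n_j(z)$ count the stored sets that contain $j$ and belong to robots $i$ with $a_{ij}>z$.

**Algorithm 2** The team

1. Set $K=\lceil1/\varepsilon'\rceil$ and repeat step 2 $K$ times.
2. For $i=1,\dots,n_r$, solve the problem of robot $i$ with weights $g_{ij}=\int_0^{a_{ij}}(1-1/K)^{n_j(z)}\,dz$, and store the resulting set.
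3. Each robot independently selects one of its $K$ sets uniformly. Each selected task goes to the selecting robot with the highest payoff for it.

**Theorem 1:** Fix $\varepsilon,\tau>0$. In the general model, an $(e/(e-1)+\varepsilon)$-approximate, $(1+\tau,\delta+\tau)$-feasible assignment can be found in polynomial time. On $s$-small instances with $s\le1/16$, the same ratio can be achieved with a $(1+7\sqrt s,\delta)$-feasible assignment.

*Proof:* Each robot receives a subset of a stored set, which gives feasibility. Define

$$
F=\sum_j\int_0^\infty\big(1-(1-1/K)^{n_j(z)}\big)\,dz .
$$

Storing $J$ for robot $i$ increases $F$ by $\frac1K\sum_{j\in J}g_{ij}$, and the weights never increase.

Suppose a sweep takes $F$ to $F'$. At its end, the robot-task pairs of an optimal assignment have total weight at least $\mathrm{OPT}-F'$. Hence $F'-F\ge\frac{1-\varepsilon'}K(\mathrm{OPT}-F')$. After $K$ sweeps,

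$$
F\ge\Big(1-\big(1+\tfrac{1-\varepsilon'}K\big)^{-K}\Big)\mathrm{OPT}.
$$

The coefficient tends to $1-1/e$ as $\varepsilon'\to0$.

Let $n_{ij}$ be the number of sets of robot $i$ that contain $j$. In step 3, the probability that $j$ earns at most $z$ is

$$
\prod_{i:\,a_{ij}>z}(1-n_{ij}/K)\le(1-1/K)^{n_j(z)}.
$$

So the expected payoff is at least $F$. The same product formula evaluates conditional expectations, so step 3 can be derandomized. ∎

### B. Algorithm for enlarged capacity

Put $s_1=s$, and $s_d=2ds$ for $d\ge2$.

**Lemma 3:** (Rounding) Suppose each robot has $d$ linear capacity constraints with coefficients in $[0,s]$. In polynomial time one can find an assignment whose payoff is at least the fractional optimum and that exceeds each capacity by at most $s_d$.

*Proof:* For $d=1$ this is the theorem of Shmoys and Tardos [4]. For $d\ge2$ we use iterative relaxation [20]. Add an unconstrained robot with zero payoffs, so that the task constraints become equalities. Take an optimal vertex and freeze its integral variables.

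Suppose $f>0$ fractional variables remain. At most $f/2$ task constraints involve them, so at least $f/2$ capacity constraints do. These belong to at least $f/(2d)$ robots, one of which has at most $2d$ fractional variables. Delete the constraints of that robot and repeat. Its loads can later grow by at most $2ds$, and the payoff never decreases. ∎

**Theorem 2:** In the general model, on $s$-small instances with $s\le1/16$, a $(2+11\sqrt s,\delta)$-feasible assignment with payoff at least OPT can be found in polynomial time.

*Proof:* Let $R_0=1+5\sqrt s$. For a feasible set $J$, the reserve in Lemma 2(b) satisfies $R\le R_0$, so $b_J(R_0)\le b_J(R)\le R_0$. Apply Lemma 3 with sizes $b_{ij}(R_0)$ and capacities $R_0$. The payoff is at least OPT. By Lemma 2(a), the assignment is $(2R_0+s,\delta)$-feasible. ∎

**Theorem 3:** In the Gaussian model with $d$ resources, let the instance be $s$-small with $s\le1$, and let $t\in[0,1]$ be rational. A $(t+1/4+s_d)$-feasible assignment with payoff at least $t\cdot\mathrm{OPT}$ can be found in polynomial time.

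*Proof:* Use sizes $\mu_{ij}+v_{ij}\le s$ and capacities $t$. By Lemma 1, an optimal assignment scaled by $t$ is a fractional solution. Apply Lemma 3 and then the second part of Lemma 1. ∎

Taking $t=1$ gives optimal payoff at capacity $5/4+s_d$. If $s_d<3/4$, taking $t=3/4-s_d$ gives ratio $1/(3/4-s_d)$ with no violation.

## V. Hardness Results

We now prove the lower bounds. In each construction, a task has a list of *eligible* robots. Eligible pairs have payoff $1$ unless stated otherwise. All other pairs have zero payoff and zero consumption, and we ignore them.

### A. The source problem

We use Chan's theorem in its character form [18, Section 5]. Fix a finite abelian group $G$, an integer $k\ge3$, and a subgroup $H\le G^k$ whose uniform distribution is uniform on every pair of coordinates. An instance is a distribution over constraints. Each constraint consists of distinct variables $u_1,\dots,u_k$ and shifts $c_1,\dots,c_k\in G$. A labeling $y$ of the variables by elements of $G$ defines the random vector $Y=(y(u_l)-c_l)_{l\le k}$.

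The theorem states that, for every fixed $\eta'>0$, it is NP-hard to distinguish the following two cases:

- some labeling has $\mathbb P(Y\in H)\ge1-\eta'$;
- every labeling has $|\mathbb E\chi(Y)|\le\eta'$ for every nontrivial character $\chi$ of $G^k$.

Call a pair $(u,c)$ a *literal*, which is true under $y$ if $y(u)=c$. A *clause* consists of $k$ literals on distinct variables.

**Lemma 4:** Fix a prime power $q$, an integer $r\ge2$ and a rational $\eta>0$. Let $k=(q^r-1)/(q-1)$ and $h=(k-1)/q$. Given a list of $m\ge1/\eta$ clauses over $\mathbb F_q$, it is NP-hard to distinguish:

- *Yes:* under some labeling, all but at most $\eta m$ clauses have at least $h$ true literals.
- *No:* under every labeling, at least $((1-1/q)^k-\eta)m$ clauses have no true literal, and at least $(q^{-k}-\eta)m$ clauses have only true literals.

*Proof:* Let $\pi_1,\dots,\pi_k$ represent the one-dimensional subspaces of $\mathbb F_q^r$. Take the simplex code

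$$
H=\{(\langle z,\pi_l\rangle)_{l\le k}:z\in\mathbb F_q^r\}.
$$

Any two of the $\pi_l$ are linearly independent, so Chan's theorem applies. Every nonzero word of $H$ has exactly $(q^{r-1}-1)/(q-1)=h$ zeros, and zeros of $Y$ are true literals. This gives the Yes case.

In the other case, Parseval's identity puts $Y$ within total variation distance $q^{k/2}\eta'$ of uniform. Choose $\eta'$ so that this is at most $\eta/2$. Finally, round the constraint probabilities and repeat clauses to obtain an unweighted list of polynomial length, with further error at most $\eta/2$. ∎

### B. General distributions

The next lemma constructs tasks for which a small fraction of a class needs as much reserve as the whole class.

Given $s>0$ and a rational $\gamma\in(0,1)$, set

$$
n=\lceil2/s\rceil,\qquad M=\lceil n/\gamma\rceil,\qquad \rho=\tfrac13\Big(\frac{\gamma}{4n}\Big)^n,\qquad \delta=\rho^{\,n+1}. \tag{4}
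$$

**Lemma 5:** Let $N\ge M$, and let $B_1,\dots,B_N$ be independent Bernoulli variables of mean $\rho/N$. Then $\mathbb P(\sum_jB_j>n)\le\delta$. For every $J$ with $|J|\ge\gamma N$, we have $\mathbb P(\sum_{j\in J}B_j\ge n)\ge3\delta$.

*Proof:* The first probability is at most $\binom N{n+1}(\rho/N)^{n+1}\le\delta$.

Since $\gamma N\ge n$, the set $J$ contains $n$ disjoint groups, each of size at least $\gamma N/(2n)$. Each group has a success with probability at least $1-e^{-\gamma\rho/(2n)}\ge\gamma\rho/(4n)$. All groups have one with probability at least $(\gamma\rho/(4n))^n=3\delta$. ∎

In both reductions of this subsection, each clause is represented by $M$ *clause tasks*. The *class* of a literal $(u,c)$ consists of the tasks of all clauses containing it. Let $N_{u,c}$ be its size. A nonempty class has $N_{u,c}\ge M$, and

$$
\sum_{u,c}N_{u,c}=kmM. \tag{5}
$$

A nonempty class is *heavy* for a robot if the robot performs at least $\gamma N_{u,c}$ of its tasks.

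**Theorem 4:** (Payoff) For every $\varepsilon>0$ there is $\tau>0$ with the following property. For every $s>0$ there is $\delta>0$ such that, on $s$-small instances of the general model with this $\delta$, it is NP-hard to find an $(e/(e-1)-\varepsilon)$-approximate, $(1+\tau,2\delta)$-feasible assignment. This holds with payoffs in $\{0,1\}$ and distributions on at most two points.

*Proof:* Apply Lemma 4 with $r=2$ and $q$ large, so that $k=q+1$ and $h=1$. Set $\eta=1/k$, $\gamma=1/k^2$ and $\tau=(\gamma/3)^q$, and use (4). Assign the numbers $\gamma/3,(\gamma/3)^2,\dots,(\gamma/3)^q$ bijectively to the elements of $\mathbb F_q$, and let $\theta_c$ be the number given to $c$.

Create one robot for each variable $u$, eligible for the tasks in the classes $(u,c)$. These classes are disjoint. For this robot, a task in class $(u,c)$ consumes

$$
\frac{\theta_c}{N_{u,c}}+\frac{1-\theta_c}{n}\,B,\qquad B\sim\text{Bernoulli}(\rho/N_{u,c}).
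$$

This is at most $1/M+1/n\le s$.

*Yes case.* By Lemma 5, an entire class consumes at most $\theta_c+(1-\theta_c)=1$ with probability at least $1-\delta$. Let each robot take the class of its true literal, and remove duplicate tasks. This shows $\mathrm{OPT}\ge(1-1/k)mM$.

*No case.* Consider a $(1+\tau,2\delta)$-feasible assignment. Suppose robot $u$ has two heavy classes, with values $c,c'$ and $\theta_c<\theta_{c'}$. With probability at least $3\delta$, the random part of the first class is at least $1-\theta_c$. The deterministic part of the second is at least $\gamma\theta_{c'}\ge3\theta_c$. Their sum exceeds $1+\tau$, a contradiction.

So each robot has at most one heavy class. Let $y(u)$ be its value, chosen arbitrarily if there is none. Tasks performed within heavy classes belong to clauses with a true literal under $y$. By (5), at most $\gamma kmM=mM/k$ other tasks are performed. The payoff is therefore at most

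$$
\big(1-(1-1/q)^{q+1}+2/k\big)\,mM.
$$

The ratio between the two cases tends to $e/(e-1)$ as $q\to\infty$. Thus $q$ and $\tau$ depend only on $\varepsilon$. ∎

Theorem 4 matches the first form of Theorem 1 once the relaxation there is at most $\min(\tau,\delta)$. It matches the second form once $7\sqrt s\le\tau$.

**Theorem 5:** (Capacity) For every $\beta\in[1,2)$ and $s>0$ there is $\delta>0$ such that, on $s$-small instances of the general model with this $\delta$, it is NP-hard to find a $(\beta,2\delta)$-feasible assignment with payoff at least OPT. This holds when every consumption is constant or a scaled Bernoulli variable.

*Proof:* Choose a prime power $q$ with $2-1/q>\beta$. Apply Lemma 4 with $r=2$ and $\eta=q^{-k}/5$. Set $\gamma=\eta/k$ and use (4). The instance has three parts.

- Each literal $(u,c)$ has a robot eligible for its class. A task in the class consumes $B/n$, where $B\sim\text{Bernoulli}(\rho/N_{u,c})$.
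- Each variable $u$ has a *pool* of $(q-1)M$ tasks of constant size $1/M$. The $q$ robots of $u$ are eligible for them.
- One *spare* robot is eligible for all clause tasks, each with constant size $1/(\eta mM)$.

The instance is $s$-small.

*Yes case.* The $q-1$ false literals of each variable take $M$ pool tasks each. A clause with a true literal gives its tasks to the robot of one such literal, which is feasible by Lemma 5. The remaining clauses, at most $\eta m$ of them, fit on the spare robot. Hence $\mathrm{OPT}=n_t$.

*No case.* Suppose a $(\beta,2\delta)$-feasible assignment has payoff $n_t$. For each $u$, some robot $(u,y(u))$ has pool load at least $1-1/q$. Its class is not heavy, since otherwise its load would reach $2-1/q>\beta$ with probability at least $3\delta$.

Under the labeling $y$, at least $4\eta m$ clauses have only true literals. Their tasks can go only to the robots $(u,y(u))$ and to the spare robot. By (5), the former take at most $\gamma kmM=\eta mM$ of them. The spare robot takes at most $2\eta mM$. Together this is less than $4\eta mM$, a contradiction. ∎

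*Dependence on the reliability:* In Theorems 4 and 5, $\delta$ must tend to zero with $s$. The proof of Lemma 2 shows that feasible sets have mean at most $1+2\sqrt s$, and (3) gives $b_j(R)\le e^{Ls/R}\,\mathbb Ew_j$. Apply Lemma 3 to the means and take $R=\sqrt{Ls}$. This gives optimal payoff at capacity $1+O(\sqrt{s\ln(1/\delta)})$ whenever $s\ln(1/\delta)$ is small.

### C. Gaussian distributions

Let $M=\lceil1/s^2\rceil$, and call a group of $M$ identical tasks a *batch*. A batch has *mean size* $x$ for a robot if each of its tasks has $(\mu,v)=(x/M,0)$. It has *variance size* $x$ if each has $(\mu,v)=(0,x/M)$. Sizes $x\le1$ give $s$-small instances.

Gaussian tasks have no counterpart of Lemma 5, so one robot cannot control many clauses. Instead, we pass the state of a literal down a tree of robots. A robot with a large mean load has room for little variance. The tasks that it must refuse become mean load for its children.

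**Theorem 6:** (Gaussian capacity) Fix $s>0$, $C>0$ and the number $d$ of resources. Let $1<\beta<3\sqrt2-3$ if $d=1$, and $1<\beta<5/4$ if $d\ge2$. On $s$-small Gaussian instances, it is NP-hard to find a $\beta$-feasible assignment with payoff at least OPT.

*Proof:* Put $\tau=\beta-1$ and $f(\xi)=(\tau+\xi)^2$, which is increasing for $\xi\ge0$. In a $\beta$-feasible assignment, for each resource of each robot and each $\xi\ge0$,

$$
\text{mean load}\ge1-\xi\quad\Longrightarrow\quad\text{variance load}\le f(\xi). \tag{6}
$$

*Constants.* Let $D=2$ if $d=1$, and $D=1$ otherwise. We need a number $\xi_0$ and an integer $\ell\ge1$ such that the $\ell$-fold iterate of $f$ satisfies

$$
\xi_0\ge\tfrac14,\qquad D\,f^{\ell}(\xi_0)\le\xi_0,\qquad f^{\ell}(\xi_0)<\tfrac14. \tag{7}
$$

For $d\ge2$, take $\xi_0=1/4$ and $\ell=1$.

For $d=1$, the fixed points of $f$ are $\xi_\pm=\big(\tfrac12\pm\sqrt{1/4-\tau}\big)^2$, and $\xi_-<1/4<\xi_+$. Writing $\varphi=\sqrt{\xi_+/\xi_-}>1$, we have $\tau=\varphi/(1+\varphi)^2$. This expression decreases in $\varphi$ and equals $3\sqrt2-4$ at $\varphi=\sqrt2$. The assumption on $\beta$ therefore gives $2\xi_-<\xi_+$.

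Choose $\xi_0$ strictly between $\max(1/4,2\xi_-)$ and $\xi_+$. Between the fixed points we have $\xi_-<f(\xi)<\xi$, so the iterates of $\xi_0$ decrease to $\xi_-$. Hence (7) holds for large $\ell$.

In both cases let $\kappa=1/4-f^\ell(\xi_0)>0$. Apply Lemma 4 with $q=4$, with $r$ so large that $k\ge2/\kappa$, and with $\eta=4^{-k}/(4h)$.

*Construction.* For each literal, take a rooted binary tree with one leaf for each occurrence of the literal, in which every internal node has two children. A literal that never occurs gets a single node. Replace each node by a path of $\ell$ robots. The last robot of a node is the parent of the first robots of its children. Add one spare robot.

Mean sizes apply to every resource. Variance sizes apply only to resource 1 unless stated otherwise.

- Each variable has three *pool* batches, of mean size $1$ for the root robots of its four literals.
- Each parent-child pair of robots shares one *link* batch, of mean size $1$ for the child.
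  - If the parent has one child, the link has variance size $1$ for the parent.
  - If the parent has two children and $d=1$, each link has variance size $1/2$ for the parent.
  - If the parent has two children and $d\ge2$, one link has variance size $1$ on resource 1 and the other has variance size $1$ on resource 2.
- Each clause has $h$ batches. They have variance size $1$ for the last robots of its $k$ leaves, and mean size $1/(h\eta m)$ for the spare robot.

There are no other eligible pairs. The construction has polynomial size.

*Yes case.* In the tree of a false literal, the root takes one pool batch and every other robot takes the link from its parent. All these robots have mean load $1$ and no variance.

In the tree of a true literal, each robot takes the links to its children. These robots have no mean load and variance load at most $1$ on each resource. The last robot of each leaf is still empty.

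A clause with at least $h$ true literals gives one batch to each of $h$ such empty robots. The remaining clauses fit on the spare robot. Hence $\mathrm{OPT}=n_t$.

*No case.* Suppose a $\beta$-feasible assignment has payoff $n_t$. For each variable $u$, the root of some literal $(u,y(u))$ has mean load at least $3/4\ge1-\xi_0$. Consider the tree of this literal.

Suppose the first robot of a node has mean load at least $1-\xi_0$. Whatever part of a link the parent does not perform falls to the child. Applying (6) along the path shows that the last robot of the node has variance load at most $f^\ell(\xi_0)$ on every resource. It therefore performs at most a fraction $Df^\ell(\xi_0)\le\xi_0$ of each outgoing link. So the first robot of each child node again has mean load at least $1-\xi_0$.

By induction, the last robot of every leaf in this tree performs at most $f^\ell(\xi_0)=1/4-\kappa$ batches of clause tasks.

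Now take a clause whose literals are all true under $y$. Its leaves together perform at most

$$
k(1/4-\kappa)=h+1/4-k\kappa<h-1
$$

batches. At least one batch's worth of its tasks goes to the spare robot. There are at least $(4^{-k}-\eta)m=(4h-1)\eta m$ such clauses. The spare robot thus has mean load at least $(4h-1)/h\ge3>\beta$, a contradiction. ∎

In the Yes cases of Theorems 5 and 6, every task is assigned. Both lower bounds therefore also apply to load balancing, where all tasks must be given to eligible robots.

**Theorem 7:** (Gaussian payoff) There is an absolute constant $c_0>0$ such that, for all fixed $s>0$ and $C>0$, it is NP-hard to find a $1$-feasible, $(1+c_0)$-approximate assignment on $s$-small Gaussian instances with one resource.

*Proof:* Petrank [21] proved that there are constants $Q$ and $\varepsilon_0>0$ for which the following problem is NP-hard. The input is a three-dimensional matching instance with $3n$ elements and $N$ triples, each element lying in at most $Q$ triples. One must distinguish instances with $n$ disjoint triples from instances with at most $(1-\varepsilon_0)n$. We may assume $n\le N\le Qn$.

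Create one robot per triple. Each element is a batch of variance size $1/3$ for the triples containing it. Add $N-n$ batches of mean size $1$ for all robots. An eligible pair has payoff $\mu_{ij}+v_{ij}$. A perfect matching gives payoff $N$.

Consider a feasible assignment with payoff $N-\Delta$ and loads $(\mu_i,v_i)$. The losses $\Delta_i=1-\mu_i-v_i$ sum to $\Delta$ and satisfy $\Delta_i\ge\sqrt{v_i}-v_i\ge0$. Since $\sum_i\mu_i\le N-n$, we also have $\sum_iv_i\ge n-\Delta$.

If $v_i\le5/6$, then $\Delta_i\ge(\sqrt{6/5}-1)v_i\ge v_i/11$. As every $v_i\le1$, at least $n-12\Delta$ robots have $v_i>5/6$. Each of these performs more than half of each of its three element batches, so their triples are disjoint. In the No case this forces $\Delta\ge\varepsilon_0n/12\ge\varepsilon_0N/(12Q)$. ∎

## VI. Conclusion

For one robot with small tasks, a chance constraint reduces to trying a few values of one risk parameter. In a team, the robots must choose these parameters jointly, and we have shown that this choice is a source of hardness that remains however small the tasks are. Assuming P ≠ NP, the small-task thresholds for general distributions and unrestricted reliability are $e/(e-1)$ in payoff, with vanishing capacity excess, and $2$ in capacity. For small Gaussian tasks, the capacity threshold is $5/4$ with a fixed number $d\ge2$ of resources.

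Two Gaussian questions remain open. With one resource, the capacity threshold is determined only up to the interval $[3\sqrt2-3,\,5/4]$; our lower bound loses the difference when it splits a variance load between two children. The small-task payoff threshold is known only to lie in $(1,4/3]$.
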